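# A Short Proof of the Sparse Intersections Theorem for Global Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural tractability results for constraint satisfaction problems (CSPs) usually assume that constraints are given as tables. Thorstensen showed that they carry over to global constraints under two conditions, partial assignment checking and sparse intersections. An instance can then be reduced in polynomial time to a table instance with the same hypergraph.

We give a shorter proof of this theorem under the same two conditions. A single loop selects a few satisfying assignments from each constraint. This cannot create a solution, so correctness comes down to one invariant: the lexicographically least solution is never discarded. When partial assignments can also be checked against a cost bound, the same argument gives the theorem for weighted constraints.

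## 1 Introduction

A global constraint is specified by an algorithm and a short description, and may allow exponentially many assignments. This makes such constraints convenient for modelling, but it also puts them out of reach of most structural tractability results. For instance, the algorithms for bounded fractional hypertree width [7, 9] and bounded submodular width [10] expect the allowed assignments to be listed in a table. Chen and Grohe [2] showed that more succinct representations change which structures are tractable, and Cohen et al. [5] obtained tractable classes by restricting both the structure and the constraints.

Thorstensen [11, 12] identified two conditions under which the results for tables apply unchanged. The first is that each constraint can test, in polynomial time, whether a partial assignment extends to a satisfying one. The second is that only polynomially many assignments pass these tests on any set of variables that a constraint shares with others. His main theorem [12, Theorem 5] reduces such instances to table instances, preserving the hypergraph and the existence of a solution.

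The proof is the same in [11] and [12], and we know of no other. It has two stages. The first constructs projected instances and enumerates their solutions recursively, which takes a lemma on projections, a correctness theorem and a running time analysis. The second pads the enumerated assignments with a new domain value, and translates solutions between the old and new instances in both directions.

In this paper, we prove the theorem in one stage, by making every table a *subset* of the constraint it replaces. One direction of the equivalence is then immediate, and for the other it is enough to follow a single solution through the construction. We build no projected instances, need no theorem that an enumeration is complete, add no domain value, and translate no solutions.

The ingredients are known. Growing a list of partial assignments one variable at a time is the method of Grohe and Marx [7, Theorem 3.5], on which [12] also relies. Capelli, Irwin and Salvati [1] analyse that method in terms of consistent partial assignments, as we do. That unshared variables can be changed without affecting other constraints is the observation behind the reduction in [12]. Justifying a pruning rule by the survival of the least solution is standard in symmetry and dominance breaking [3, 6]. Our contribution is to combine these so that one invariant replaces both stages of the earlier proof.

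Finally, we show that the argument also gives the two extensions of the theorem in [12], to subproblem decompositions and to weighted CSP, under the corresponding versions of the two conditions.

## 2 Preliminaries

In this section, we recall the setting of [12] in slightly lighter notation.

### 2.1 Global Constraints

**Definition 1 (Assignments).** Every variable $v$ has a finite, explicitly listed domain $D(v)$. An *assignment* $\theta$ of a set of variables $X$ gives each $v\in X$ a value in $D(v)$. We write $\theta|_Y$ for its restriction to $Y\subseteq X$, and $\theta[v\mapsto a]$ for its extension by the value $a$ at a new variable $v$. The assignment of the empty set is $\bot$.

**Definition 2 (Global constraint).** A *global constraint* $e$ is given by a polynomial-time algorithm and a nonempty description $\delta_e$. The description specifies a set of variables $\mathcal V(e)$, the *scope*, and the algorithm uses it to decide which assignments $\mu$ of the scope *satisfy* $e$. For these we write $\mu\in e$. A *table constraint* is described by the list of its satisfying assignments, called *rows*. A *catalogue* is a set of global constraints.

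**Definition 3 (CSP instance).** A *CSP instance* $P=\langle V,C\rangle$ consists of a finite set $C$ of global constraints and the union $V$ of their scopes. Its set of *solutions*, $\mathsf{sol}(P)$, consists of the assignments $\sigma$ of $V$ with $\sigma|_{\mathcal V(e)}\in e$ for all $e\in C$. Its size is
$$|P|=|V|+\sum_{v\in V}|D(v)|+\sum_{e\in C}|\delta_e|.$$
An instance with only table constraints is called *classic*.

### 2.2 Structural Restrictions

**Definition 4 (Hypergraph).** The hypergraph $\mathsf{hyp}(P)$ has the variables of $P$ as vertices and the scopes of its constraints as hyperedges.

The following result explains why a reduction should preserve the hypergraph. We use it only in Corollary 1, and refer to [7, 10] for the definitions of the two widths.

**Theorem 1 ([7, 9, 10]).** *Classic instances of bounded fractional hypertree width can be solved in polynomial time. Classic instances of bounded submodular width are fixed-parameter tractable in the number of variables.*

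## 3 Reduction to Table Constraints

We first state the two conditions, and then give the construction and its proof.

### 3.1 Sparse Intersections

Say that a constraint $e$ *supports* an assignment $\theta$ if some $\mu\in e$ agrees with $\theta$ on their common variables.

**Definition 5 (Partial assignment checking [12]).** A catalogue allows *partial assignment checking* if, given one of its constraints $e$ and an assignment $\theta$ of a subset of $\mathcal V(e)$, we can decide whether $e$ supports $\theta$ in time bounded by a fixed polynomial in $|\delta_e|$.

**Definition 6 (Sparse intersections [12]).** A variable of an instance $P=\langle V,C\rangle$ is *shared* if it occurs in at least two constraints, and *private* otherwise. Let $\mathsf{iv}(e)$ be the set of shared variables of $e$. For $X\subseteq V$, let $S_P(X)$ be the set of assignments of $X$ supported by every constraint whose scope meets $X$.

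A class $\mathcal P$ has *sparse intersections* if, for some constant $c$,
$$|S_P(X)|<|P|^c$$
whenever $P\in\mathcal P$, $e$ is a constraint of $P$, and $X\subseteq\mathsf{iv}(e)$.

The set $S_P(X)$ is the one written $\mathsf{sol}(\mathsf{pj}_X(P))$ in [12].

### 3.2 Algorithm for Selecting Rows

Call an assignment of some of the variables of $P$ *consistent* if every constraint of $P$ supports it. Testing this takes one partial assignment check per constraint.

Order each domain arbitrarily, and order $V$ so that **all shared variables come before all private ones**. We compare solutions lexicographically in these orders.

**Algorithm 1** (Select the rows for a constraint $e$ of $P$).

> 1. Let $T=\{\bot\}$ if $\bot$ is consistent, and $T=\emptyset$ otherwise.
> 2. For each $v\in\mathcal V(e)$ in increasing order, replace every $\theta\in T$ by its consistent extensions $\theta[v\mapsto a]$, keeping
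>    - all of them, if $v$ is shared;
>    - only the one with the least $a$, if $v$ is private.
> 3. Return the table constraint with scope $\mathcal V(e)$ and rows $T$.

*Example 1.* Take Boolean variables $x_1,\dots,x_n,y_1,\dots,y_n$ in this order, with $0<1$. Let $A$ require that exactly one $x_i$ is $1$, and let $B$ require that exactly $n$ of the $2n$ variables are $1$. When Algorithm 1 is run for $B$, the set $T$ consists of the $n$ unit vectors once the shared variables $x_i$ have been processed. Each is then completed by $(y_1,\dots,y_n)=(0,1,\dots,1)$. The table thus keeps $n$ of the $\binom{2n}{n}$ assignments that satisfy $B$.

We can now prove the main result. Its last sentence is a small addition to the statement in [12].

**Theorem 2 (Thorstensen [12, Theorem 5]).** *Suppose that a class $\mathcal P$ of CSP instances has sparse intersections, and that its constraints come from a catalogue allowing partial assignment checking. Then from any $P\in\mathcal P$ we can compute in polynomial time a classic instance $P_{CL}$ that has the same hypergraph, and has a solution exactly when $P$ has one. Moreover, $\mathsf{sol}(P_{CL})\subseteq\mathsf{sol}(P)$.*

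*Proof.* Let $P_{CL}$ consist of the tables returned by Algorithm 1 for the constraints of $P$. The scopes are unchanged, and hence so is the hypergraph. In the run for a constraint $e$, write $X$ for the set of variables processed so far. By construction, $T$ contains only consistent assignments of $X$.

*The construction takes polynomial time.* While $X\subseteq\mathsf{iv}(e)$ we have $T\subseteq S_P(X)$, so $|T|<|P|^c$. After that only private variables remain, and $T$ cannot grow. Each of the at most $|C||V|$ iterations therefore makes at most $|P|^{c+1}$ consistency tests.

*No solution is created.* A consistent assignment of all of $\mathcal V(e)$ satisfies $e$. Hence $\mathsf{sol}(P_{CL})\subseteq\mathsf{sol}(P)$.

*The least solution survives.* Suppose that $P$ has a solution, and let $\sigma$ be the least one. It suffices to show that $\sigma|_X\in T$ throughout each run. Every restriction of $\sigma$ is consistent, so this holds initially and is preserved at a shared variable.

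At a private variable $v$, for the same reason, the algorithm keeps $\sigma|_X[v\mapsto a]$ for some $a\le\sigma(v)$. This assignment is consistent, so it extends to some $\mu\in e$. Let $\sigma'$ equal $\mu$ on $\mathcal V(e)$ and $\sigma$ elsewhere. Since $X$ already contains $\mathsf{iv}(e)$, only private variables of $e$ have changed, so $\sigma'$ is a solution. It agrees with $\sigma$ on all variables before $v$, and $\sigma'(v)=a$. As $\sigma$ is least, $a=\sigma(v)$. ∎

Note that constraints without shared variables need no separate treatment. They do need it in the construction of [12, Definition 22], which gives such a constraint one row of padding even if it is unsatisfiable. That is easily repaired by a preliminary check. It cannot happen here, because every row satisfies its constraint.

The tractability results of [12] follow as before.

**Corollary 1.** *Let $\mathcal P$ be as in Theorem 2, with hypergraphs in a class $\mathcal H$. If the classic instances with hypergraphs in $\mathcal H$ are tractable, or fixed-parameter tractable in the number of variables, then so is $\mathcal P$. In particular, $\mathcal P$ is tractable if $\mathcal H$ has bounded fractional hypertree width, and fixed-parameter tractable if $\mathcal H$ has bounded submodular width.*

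*Proof.* Compute $P_{CL}$, which has the same hypergraph as $P$, and solve it. The last sentence follows from Theorem 1. ∎

## 4 Subproblem Decompositions

Extending work of Cohen and Green [4], Thorstensen also considers instances split into subproblems. A *subproblem decomposition* $\mathcal S$ of $P$ is a set of instances whose constraints together are those of $P$.

Each $Q\in\mathcal S$ can be read as one global constraint, with description $Q$ and satisfying assignments $\mathsf{sol}(Q)$. This makes $\mathcal S$ a CSP instance with the same solutions as $P$. In [12], the hypergraph of $\mathcal S$, partial assignment checking and sparse intersections all refer to this instance.

**Corollary 2 ([12, Theorem 7]).** *If a family of subproblem decompositions allows partial assignment checking and has sparse intersections, then each member $\mathcal S$ can be turned in polynomial time into a classic instance with hypergraph $\mathsf{hyp}(\mathcal S)$ that has a solution exactly when $\mathcal S$ has one.*

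*Proof.* As in [12], read the decompositions as instances and apply Theorem 2. ∎

## 5 Weighted CSP

The rows of our tables satisfy the original constraints, so in the weighted case they can keep their original costs. We therefore need no weighted versions of projected instances or padded tables.

**Definition 7 (Weighted instance).** In a *weighted instance*, each constraint $e$ gives every $\mu\in e$ a rational cost $\mathsf{cost}(e,\mu)$. The cost of a solution $\sigma$ is $\sum_{e\in C}\mathsf{cost}(e,\sigma|_{\mathcal V(e)})$. As in [12], the bits of the costs count towards the size of the instance.

**Definition 8 (Weighted partial assignment checking [12]).** For an assignment $\theta$ of a subset of $\mathcal V(e)$, let $m_e(\theta)$ be the least cost of a $\mu\in e$ that extends $\theta$, or $\infty$ if there is none. A catalogue allows *weighted partial assignment checking* if, given $e$, $\theta$ and $k\in\mathbb Q$, we can decide in polynomial time whether $m_e(\theta)\le k$.

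As noted in [12], binary search then computes $m_e(\theta)$ in polynomial time. In detail, the numerators and denominators of the costs are bounded in absolute value by some $M=2^{\mathrm{poly}(|P|)}$. The query $k=M$ decides whether $e$ supports $\theta$. If it does, $O(\log M)$ further queries locate $m_e(\theta)$ in an interval shorter than $1/(2M^2)$. This interval contains only one fraction with denominator at most $M$, which continued fractions recover in polynomial time (see [8]).

**Theorem 3 (cf. [12, Theorem 9]).** *Suppose that a class $\mathcal P$ of weighted instances has sparse intersections, and that its constraints come from a catalogue allowing weighted partial assignment checking. Then from any $P\in\mathcal P$ we can compute in polynomial time a classic weighted instance $P_{CL}$ with the same hypergraph such that, for every $k\in\mathbb Q$, $P_{CL}$ has a solution of cost at most $k$ exactly when $P$ has one.*

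*Proof.* Change Algorithm 1 so that at a private variable it keeps the consistent extension with the least $m_e$, breaking ties by the least $a$. Give each final row $\mu$ its original cost $m_e(\mu)$. Constraints with the same scope receive the same rows, and we merge their tables by adding the costs. As in Theorem 2, this takes polynomial time and creates no solution. Every solution of $P_{CL}$ has the same cost as in $P$.

If $P$ has a solution, let $\sigma$ be the lexicographically least solution of minimum cost. We show again that $\sigma|_X\in T$ throughout, and only the step at a private variable $v$ differs. Let $\sigma|_X[v\mapsto a]$ be the extension kept, let $\mu\in e$ be a cheapest extension of it, and form the solution $\sigma'$ as before. Then
$$\mathsf{cost}(e,\mu)=m_e(\sigma|_X[v\mapsto a])\le m_e(\sigma|_{X\cup\{v\}})\le\mathsf{cost}(e,\sigma|_{\mathcal V(e)}).$$
Every other constraint has the same cost under $\sigma'$ as under $\sigma$. Since $\sigma$ has minimum cost, both inequalities are equalities, and $\sigma'$ has minimum cost too. The tie-breaking rule now gives $a\le\sigma(v)$, and the choice of $\sigma$ gives $a=\sigma(v)$. ∎

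The statement of [12, Theorem 9] is the case in which the constraints are weighted subproblems, the cost of a decomposition being the sum of the costs of its members. The cost of a subproblem is a sum of polynomially many costs, so a bound $M$ as above still holds.

## 6 Summary

We have reproved the reduction from global constraints to tables, under partial assignment checking and sparse intersections, with one loop and one invariant. The loop keeps every consistent value at a shared variable and only the least at a private one. Sparse intersections keep the tables small, and the least solution always survives.

The resulting tables are subsets of the original constraints, so a solution found for them solves the original instance as it stands. With weighted partial assignment checking, the same construction also preserves the minimum cost.

## References

1. Capelli, F., Irwin, O., Salvati, S.: A simple algorithm for worst case optimal join and sampling. arXiv:2409.14094 (2024)
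2. Chen, H., Grohe, M.: Constraint satisfaction with succinctly specified relations. Journal of Computer and System Sciences 76(8) (2010)
3. Chu, G., Stuckey, P.J.: A generic method for identifying and exploiting dominance relations. In: Proc. CP 2012
4. Cohen, D.A., Green, M.J.: Typed guarded decompositions for constraint satisfaction. In: Proc. CP 2006
5. Cohen, D.A., Jeavons, P.G., Thorstensen, E., Živný, S.: Tractable combinations of global constraints. In: Proc. CP 2013, LNCS 8124, pp. 230–246. arXiv:1307.2867
6. Crawford, J., Ginsberg, M., Luks, E., Roy, A.: Symmetry-breaking predicates for search problems. In: Proc. KR 1996
7. Grohe, M., Marx, D.: Constraint solving via fractional edge covers. ACM Transactions on Algorithms 11(1) (2014). arXiv:1711.04506
8. Kwek, S., Mehlhorn, K.: Optimal search for rationals. Information Processing Letters 86(1) (2003)
9. Marx, D.: Approximating fractional hypertree width. ACM Transactions on Algorithms 6(2) (2010)
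10. Marx, D.: Tractable hypergraph properties for constraint satisfaction and conjunctive queries. Journal of the ACM 60(6) (2013). arXiv:0911.0801
11. Thorstensen, E.: Lifting structural tractability to CSP with global constraints. In: Proc. CP 2013, LNCS 8124, pp. 661–677. arXiv:1307.1790
12. Thorstensen, E.: Structural decompositions for problems with global constraints. arXiv:1502.02467 (2015)
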